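# Conditional probability estimation with doubly logarithmic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reductions that estimate the probability $p(y\mid x)$ of one of $k$ labels by calling a binary regression oracle. Langford (COLT 2010) asked whether $O(\log k)$ computation suffices to keep the squared error within a constant multiple of the oracle's regret. We show that, with randomized training, far fewer than $\log k$ calls are needed. Two calls in training and one at test time give the ratio $16$ for every $k$. Our main result concerns the stronger requirement of small *relative* error on probabilities down to a floor $\tau$. For $k\ge 1/\tau$ and every sufficiently large $C$, the least number of calls that achieves ratio $C$ is $\Theta(1+\log\log(1/\tau)/\log C)$. In particular, $\Theta(\log\log k)$ calls are necessary and sufficient for a constant ratio at floor $1/k$. We also prove that sublogarithmic cost requires both randomization and adaptivity.

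## I. Introduction

Estimating the conditional probability of a label is a basic task in statistics and machine learning. When the labels are words, products or whole sequences, their number $k$ is so large that one cannot evaluate a predictor for each of them. A learning reduction replaces the task by binary regression problems [2]. Its *cost* is the number of calls to the regression oracle per example. Its *ratio* is the worst-case factor by which the oracle's regret is multiplied in the final error.

The classical reductions trade one quantity against the other. Probabilistic error-correcting output codes have ratio $4$ and cost $\Theta(k)$ [3]. Conditional probability trees have cost $O(\log k)$ and ratio $O(\log^2k)$. A $b$-ary hybrid of the two has cost $O(b\log_b k)$ and ratio $O(\log_b^2k)$ [4]. Langford [1] posed the problem of achieving logarithmic cost and constant ratio together. To our knowledge, the bounds of [4] are the best published ones.

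Logarithmic cost is the natural limit in classification, where the reduction must output the $\log k$ bits of a label [5]. In probability estimation the label is an input, so that argument does not apply. Indeed, noise-contrastive estimation [6] needs only constantly many calls. It is poorly conditioned, however, unless the noise resembles the unknown label distribution. This has motivated learning the noise with a tree, again at logarithmic cost [7].

The guarantees in [3], [4] also concern absolute error only. They say nothing useful about a probability below the square root of the regret. With many labels, almost every observed label may have such a probability. Likelihoods and importance weights require relative accuracy.

We first give a short reduction for Langford's error measure, with constant cost and constant ratio. We then turn to relative error and determine the optimal tradeoff between cost and ratio. Finally, we prove lower bounds that explain the features of these reductions. Our test procedures are deterministic, but our training procedures toss coins. This is unavoidable below logarithmic cost, and we claim no new upper bound for deterministic training.

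The constructions use several known ideas. Training one predictor on the outputs of others is the principle of model compression [8]. We use it to let the oracle compute averages and remember intermediate results. Our measurements combine noise-contrastive estimation with the signed hashing of CountSketch [9]; see [10] for another use of label hashing. To find the scale of a probability, we treat the oracle as a respondent who may lie, as was done for classification in [5]. We then run a binary search with lies [11], in the weighted-median form used in [12].

## II. Problem Formulation

### A. General Model

An example $(x,y)$ is drawn from an unknown distribution, with $y\in\mathcal Y=\{0,\dots,k-1\}$ and conditional law $p(\cdot\mid x)$. There is a countable set $V$ of *nodes*, each naming one regression problem. An *oracle* is an arbitrary function $B(x,v)\in[0,1]$. A reduction consists of two procedures.

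- The *encoder* receives $(x,y)$. It may toss coins and query $B(x,\cdot)$. It emits one training example, with features $(x,v)$ and target $z\in[0,1]$.
- The *decoder* receives $(x,y)$. It deterministically queries $B(x,\cdot)$ and returns $\hat p(y\mid x)\in[0,1]$.

In [1] the encoder emits a list, and regret is measured on a uniformly chosen entry. This is a special case of emitting one random example. The *cost* is the largest number of calls made by either procedure, where queries and the emission all count. Logarithms are in base $2$.

### B. Regression regret

Let $m(x,v)=E[z\mid x,v]$ under the distribution of emitted examples. The regret of the oracle is

$$\operatorname{reg}(B)\triangleq E\big[(B(x,v)-m(x,v))^2\big].$$

An unrestricted encoder could force a large regret by always contradicting $B$, which would make any guarantee vacuous. We therefore impose the usual ordering condition on adaptive reductions [2].

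**Definition 1.** A reduction is *staged* if $V$ has a partition $V_1,\dots,V_S$ with the following property. For every $(x,y)$ and $s$, the law of $(v,z)$ restricted to $\{v\in V_s\}$ depends on $B$ only through its values on $V_1\cup\dots\cup V_{s-1}$. It is *non-adaptive* if $S=1$.

All reductions below are staged. Zero regret is then always attainable, by fitting the stages in order.

### C. Loss Functions

Write $p$ and $\hat p$ for $p(y\mid x)$ and $\hat p(y\mid x)$. The absolute loss of [1], [4], and the relative loss with floor $\tau\in(0,1/2]$, are

$$L_{\rm abs}\triangleq E_{x,y}\big[(\hat p-p)^2\big],\qquad L_\tau\triangleq E_{x,y}\left[\min\left\{1,\Big(\frac{\hat p-p}{p+\tau}\Big)^2\right\}\right].$$

A reduction has *ratio $C$* for a loss $L$ if $L\le C\operatorname{reg}(B)$ for every distribution and every oracle. Since $L_{\rm abs}\le4L_\tau$, a guarantee for the relative loss implies one for the absolute loss.

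## III. Absolute-Error Setting

View labels as binary strings of length $\lceil\log k\rceil$. For a string $a$ of that length, let $\chi_a(y)=(-1)^{\langle a,y\rangle}$. We use a node $(1,a)$ for each string and a node $(2,y)$ for each label, and suppress $x$ from the notation.

The encoder draws $a$ uniformly and emits one of the following two examples, each with probability $1/2$:

$$\Big((1,a),\ \frac{1+\chi_a(y)}2\Big),\qquad \Big((2,y),\ \frac{1+\chi_a(y)\,(2B(1,a)-1)}2\Big).$$

The decoder returns $\hat p(y)=\max\{0,\,2B(2,y)-1\}$.

**Theorem 1.** *For every $k$, this reduction has two stages, cost $2$, and ratio $16$ for $L_{\rm abs}$.*

The proof is in Section VII-A. The first stage is the Hadamard code of [3], whose decoder averages over all strings $a$. Here that average is the regression function of the node $(2,y)$, so the oracle computes it. We call such a node *private*, because only the label $y$ emits to it. An error at a private node is charged to the regret with the same weight $p(y)$ that it has in the loss.

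## IV. Relative-Error Setting

Our main result is the following.

**Theorem 2.** *For every $k$, every $\tau\in(0,1/2]$ and every integer $r\ge1$, there is a reduction with*

$$\text{cost }\ O\Big(1+\frac{\log\log(1/\tau)}{r}\Big)\qquad\text{and ratio }\ 2^{O(r)}\ \text{ for }L_\tau .$$

*The implied constants are absolute.*

The proof is in Section VII-B. Neither bound depends on $k$, and $r=1$ gives a constant ratio at doubly logarithmic cost.

The basic operation is a *measurement at level $j$*. It hashes labels into buckets and adds artificial noise of mass about $2^{-j}$ to each bucket. Comparing $y$ with the noise estimates $\min\{p(y),4\cdot2^{-j}\}$, with error proportional to $2^{-j}$. Each label must therefore find its own level among about $\log(1/\tau)$ candidates.

Ordinary binary search is not enough. Each of its steps would receive only a small share of the training examples, so the oracle could spoil one step cheaply. Algorithm 1 instead tolerates a constant fraction of wrong answers.

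> **Algorithm 1: Order of the regression problems for a label $y$**
>
> **For** $t=1,\dots,T$:
> 1. Read the earlier answers from private nodes of $y$, and choose a level by the weighted-median rule.
> 2. Measure $p(y)$ at that level.
> 3. Decide whether the level should decrease, increase or stay. Record the answer in a private node, packing up to $r$ answers per node.
>
> **Finally:** read the answers, take the median of the $T$ levels they determine, and measure $p(y)$ at that level.

Neither procedure runs the whole loop. The encoder produces an example for one randomly chosen step, and the decoder performs only the final step.

One difficulty remains. The total noise is bounded, so it must be divided among the levels according to how often they are used. These frequencies must themselves be known to relative accuracy. That is the original problem with exponentially fewer labels. After three such steps, the label set is small enough for a direct method.

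**Remark 1.** Take $r=1$ and $\tau=k^{-2}$. Labels with $p<\tau$ have total mass at most $1/k$. By Markov's inequality, for $\delta\in(0,1]$,

$$\Pr\big(|\hat p/p-1|>\delta\big)\le O\big(\operatorname{reg}(B)/\delta^2\big)+1/k .$$

For binary sequences of length $n$, this uses $O(\log n)$ calls and a constant independent of $n$. The chain rule uses $n$ calls, and its errors accumulate.

**Remark 2.** Replacing each target $z$ by a Bernoulli$(z)$ variable leaves the regret unchanged. Both theorems therefore hold with binary targets. By Pinsker's inequality, they then also hold with the oracle's log-loss regret in place of $\operatorname{reg}(B)$.

## V. Lower Bounds

For a ratio $C\ge1$, put $g=\lfloor5\sqrt C\rfloor+1$. The next theorem matches Theorem 2.

**Theorem 3.** *Let $k\ge1/\tau$. If a reduction has ratio $C$ for $L_\tau$ and its decoder makes at most $q$ queries, then $g^q\ge\frac12\log(1/\tau)$.*

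*Consequently, there is an absolute constant $C_0$ such that, for all $C\ge C_0$, the least cost of a reduction with ratio $C$ for $L_\tau$ is*

$$\Theta\Big(1+\frac{\log\log(1/\tau)}{\log C}\Big).$$

Our reductions are randomized and adaptive, and their error is measured at a label drawn from the data distribution. Each of these features is needed.

**Theorem 4.** *Let $q\ge1$.*

*(a) Suppose that the ratio for $L_{\rm abs}$ is $C$, and that for each $y$ and $B$ at most $q$ nodes can be emitted. Then $k\le g^q$. This covers deterministic encoders that produce lists of at most $q$ examples.*

*(b) If a non-adaptive reduction of cost $q$ has ratio $C$ for $L_{\rm abs}$, then $k\le g^{g^2q}$.*

*(c) If a reduction of cost $q$ has ratio $C$ for the loss $E_x\sum_y(\hat p(y\mid x)-p(y\mid x))^2$, then $k\le(q+1)!\,(qg^3)^{q+1}$.*

The proofs are in Sections VII-C and VII-D. For constant $C$, parts (a) and (b) give $q=\Omega(\log k)$, and part (c) gives $q=\Omega(\log k/\log\log k)$. Part (b) includes noise-contrastive estimation with any fixed noise distribution.

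## VI. Concluding Remarks

With randomized training, conditional probability estimation reduces to regression with constant ratio and constantly many calls. Relative accuracy down to $\tau$ costs $\Theta(1+\log\log(1/\tau))$ calls.

Like other regret reductions, these results do not assert that the induced problems are easy for a particular model class. The estimates also need not sum to one. Two questions remain: the least number of stages needed in Theorem 2, and whether the random hashes can be replaced by partitions learned from data.

## VII. Proofs

The losses and the regret are expectations over $x$, so it suffices to prove the upper bounds for fixed $x$. The lower bounds use a single $x$. We therefore drop $x$ throughout. The symbols $E_y$ and $\Pr_y$ refer to $y\sim p$.

Our encoders choose among *components* with fixed probabilities. Each component has its own nodes and queries only nodes defined before them. Hence the reductions are staged. If component $i$ has probability $w_i$, and $B$ has regret $\varepsilon_i$ on its examples, then

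$$\operatorname{reg}(B)=\sum_iw_i\varepsilon_i. \tag{1}$$

If a component always sends $y$ to a private node $v_y$, with mean target $f(y)$, then its regret is

$$E_y\big[(B(v_y)-f(y))^2\big]. \tag{2}$$

Final estimates are clipped to $[0,1]$, which can only reduce their error.

### A. Proof of Theorem 1

Let $\varepsilon_1,\varepsilon_2$ be the regrets of the two components. We have $2m(1,a)-1=\sum_{y'}p(y')\chi_a(y')$ and $E_a[\chi_a(y)\chi_a(y')]=\mathbb I(y=y')$. Therefore

$$p(y)=E_a\big[\chi_a(y)(2m(1,a)-1)\big].$$

Define $f(y)=E_a[\chi_a(y)(2B(1,a)-1)]$. Jensen's inequality gives $(f(y)-p(y))^2\le4\varepsilon_1$ for every $y$. By (2), $E_y[(2B(2,y)-1-f(y))^2]=4\varepsilon_2$. Thus

$$L_{\rm abs}\le8\varepsilon_1+8\varepsilon_2=16\operatorname{reg}(B).\qquad\blacksquare$$

### B. Proof of Theorem 2

We use two propositions, whose proofs follow this one. The first handles small label sets.

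**Proposition 1.** *For $M\ge2$ labels and the loss $L_{1/M}$, there are reductions with*

*(a) cost $1$ and ratio $2(M+1)^4$;*

*(b) cost $O(M\log M)$ and ratio $O(1)$.*

The second lifts a reduction for a small label set to an arbitrary one.

**Proposition 2.** *Let $\tau\in(0,1/2]$ and $M=\lceil\log(1/\tau)\rceil+1$. Suppose that a reduction $\mathcal A$ for $M$ labels has cost $q'$ and ratio $C'\ge1$ for $L_{1/M}$. Then, for every $k$ and $r$, there is a reduction for $k$ labels with cost $O(1+q'+(\log M)/r)$ and ratio $O(r(C'+9^r))$ for $L_\tau$.*

Set

$$M_1=\lceil\log(1/\tau)\rceil+1,\qquad M_2=\lceil\log M_1\rceil+1,\qquad M_3=\lceil\log M_2\rceil+1 .$$

Then $2\le M_3\le M_2\le M_1$. We first choose a reduction for $M_3$ labels.

- If $r\ge\log M_3$, use Proposition 1(a). Its ratio is $2^{O(r)}$.
- If $r<\log M_3$, use Proposition 1(b). Its cost is $O(M_3\log^2M_3/r)=O(M_2/r)=O((\log M_1)/r)$.

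Now apply Proposition 2 three times. This gives a reduction for $M_2$ labels with floor $1/M_2$, then one for $M_1$ labels with floor $1/M_1$, and finally one for $k$ labels with floor $\tau$. The cost is $O(1+(\log M_1)/r)$ and the ratio is $2^{O(r)}$. Since $\log M_1\le\log\log(1/\tau)+2$, the theorem follows. $\blacksquare$

#### Levels and answers

Both propositions use the following definitions. Given a floor $\tau$, let $J=\lceil\log(1/\tau)\rceil$. The *levels* are $0,\dots,J$. Fix a label of probability $p$, and let $j^*$ be the largest level with $2^{-j^*}\ge p$. Call a level $j$ *suitable* if

$$p/4\le2^{-j}\le8(p+\tau).$$

The suitable levels form an interval. It contains $j^*$, because either $2^{-j^*}<2p$, or $j^*=J$ and $2^{-j^*}\le\tau$.

Let $\tilde p$ be an estimate made at level $j$, and write $\theta=2^{-j}$. Its *scaled error* is

$$\Delta=\frac{|\tilde p-\min\{p,4\theta\}|}{\theta}.$$

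At a suitable level,

$$\frac{|\tilde p-p|}{p+\tau}\le8\Delta. \tag{3}$$

The *answer* derived from $\tilde p$ is "$<$" if $\tilde p>2\theta$. It is "$>$" if $\tilde p<\theta/4$ and $j<J$. Otherwise it is "$=$". These answers are called *valid* if, respectively, $j^*<j$, or $j^*>j$, or $j$ is suitable.

We claim that

$$\Delta\le1/8\quad\Longrightarrow\quad\text{the answer is valid.} \tag{4}$$

Suppose that $\Delta\le1/8$. The answer "$<$" forces $p>\theta$, so $j^*<j$. The answer "$>$" forces $p<\theta/2$ with $j<J$, so $j^*>j$. The answer "$=$" forces $p\le17\theta/8$, and also $p\ge\theta/8$ or $j=J$. Then $j$ is suitable. This proves (4).

The median of $T$ levels means the $\lceil T/2\rceil$-th smallest. If more than half of the levels are suitable, so is their median.

#### Proof of Proposition 1

*1) A contrastive component.* Let $u(i)>0$ be weights on the labels, determined by earlier stages, with $\sum_iu(i)\le Z$. On input $y$, emit $(y,1)$ with probability $1/(1+Z)$. For each label $i$, emit $(i,0)$ with probability $u(i)/(1+Z)$. With the remaining probability, emit target $0$ at an extra node.

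Node $i$ has mass $(p(i)+u(i))/(1+Z)$ and mean $p(i)/(p(i)+u(i))$. For $K\ge1$, define

$$\tilde p(i)=u(i)\min\Big\{K,\frac{B(i)}{1-B(i)}\Big\},$$

where $1/0=\infty$. The map $b\mapsto\min\{K,b/(1-b)\}$ is $(K+1)^2$-Lipschitz on $[0,1]$. If the component has regret $\varepsilon$, it follows that

$$\sum_i(p(i)+u(i))\Big(\frac{\tilde p(i)-\min\{p(i),Ku(i)\}}{u(i)}\Big)^2\le(1+Z)(K+1)^4\varepsilon. \tag{5}$$

Taking $u(i)=1/M$, $Z=1$ and $K=M$ proves part (a).

*2) Construction for part (b).* Let $\tau=1/M$, $J=\lceil\log M\rceil$ and $T=4J$. Every label starts at level $j_1(i)=J$. In round $t\le T$, use a fresh contrastive component with

$$u_t(i)=2^{-j_t(i)},\qquad K=4,\qquad Z=68 .$$

Call the round *blocked* if $U_t:=\sum_iu_t(i)>17$. Update each level from its answer as follows.

- On "$>$", increase the level by one.
- On "$<$", decrease it by one, unless it is $0$ or the round is blocked.
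- In all other cases, leave it unchanged.

We have $U_1\le1$. The sum at most doubles in an unblocked round and cannot grow in a blocked one. Hence $U_t\le34$ for all $t$.

Let $j_{\rm fin}(i)$ be the median of $j_1(i),\dots,j_T(i)$, and put $u_{\rm fin}(i)=2^{-j_{\rm fin}(i)}$. At least half of the values $u_t(i)$ are at least $u_{\rm fin}(i)$. Therefore $\sum_iu_{\rm fin}(i)\le\frac2T\sum_tU_t\le68$. Use one last contrastive component with these weights, $K=4$ and $Z=68$. Its estimate is the decoder's output.

The last component has probability $1/2$, and each of the others has probability $1/(2T)$. All the weights can be recomputed with $MT$ queries, so the cost is $O(M\log M)$.

*3) Few rounds are blocked.* Call $i$ *inaccurate* in round $t$ if its scaled error exceeds $1/8$. Let $b_t$ be the sum of $p(i)+u_t(i)$ over these labels. By (5) and (1),

$$\sum_{t\le T}b_t=O(T\operatorname{reg}(B)). \tag{6}$$

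Define the excess weight

$$X_t=\sum_i\big(u_t(i)-8(p(i)+\tau)\big)_+ .$$

Consider a label that is not inaccurate. Its answer is valid by (4). If its term in $X_t$ is positive, its level is unsuitable and smaller than $j^*$. Its weight is then halved, and its term is at least halved. If its term is zero, it stays zero, since the level can move only toward $j^*$.

An inaccurate label contributes at most $2u_t(i)$ to $X_{t+1}$. Thus $X_{t+1}\le X_t/2+2b_t$. Since $X_1=0$, we obtain $\sum_{t\le T}X_t\le4\sum_{t\le T}b_t$.

Finally, $U_t\le X_t+16$, so every blocked round has $X_t>1$. There are therefore at most $4\sum_tb_t$ blocked rounds.

*4) The final level is usually suitable.* Call a round *spoiled* for $y$ if it is blocked or $y$ is inaccurate in it. Let $\ell(y)$ count the spoiled rounds. Then $E_y[\ell(y)]\le5\sum_tb_t$.

Consider the distance from $j_t(y)$ to the interval of suitable levels. It starts at most $J$ and grows by at most one in a spoiled round. In an unspoiled round it decreases by one if positive, and otherwise stays zero. Hence at most $J+2\ell(y)$ of the $T$ levels are unsuitable.

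If $\ell(y)<T/8$, this number is less than $T/2$, and $j_{\rm fin}(y)$ is suitable. By Markov's inequality and (6), the other labels have total probability $O(\operatorname{reg}(B))$. Each has loss at most $1$. By (3) and (5), the labels with a suitable final level also contribute $O(\operatorname{reg}(B))$ to $L_{1/M}$. $\blacksquare$

#### Proof of Proposition 2

Here $M=J+1$ is the number of levels. We need the following measurement, whose proof is given afterwards.

**Proposition 3.** *Let $\mathcal A$ be as in Proposition 2. Let $\phi:\mathcal Y\to\{0,\dots,J\}$ be deterministically computable with $q_0$ queries to earlier stages. There are a staged component and a deterministic estimate $\tilde p(y)$, each using at most $q_0+q'+2$ calls, whose scaled error at level $\phi(y)$ satisfies*

$$E_y[\Delta(y)^2]=O(C'\varepsilon).$$

*Here $\varepsilon$ is the regret of the component.*

*1) The search strategy.* Give every level weight $1$. At each step, query the least level $j$ such that the levels up to $j$ hold at least half of the total weight. On "$<$", halve the weights of all levels at least $j$. On "$>$", halve the weights of all levels at most $j$. On "$=$", change nothing. Any string of answers thus determines a sequence of queries.

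Take $T=r\lceil12(\log M)/r\rceil$. Fix a label and a string of $T$ answers. Suppose that $\ell$ of them are invalid and that $n'$ of them differ from "$=$".

Each of those $n'$ answers multiplies the total weight by at most $3/4$. The weight of $j^*$ is halved only by invalid answers. Hence $2^{-\ell}\le M(3/4)^{n'}$, which gives $n'\le3(\log M+\ell)$.

A query with the valid answer "$=$" is suitable. So at most $n'+\ell\le T/4+4\ell$ queries are unsuitable. We conclude that

$$\ell<T/16\quad\Longrightarrow\quad\text{the median query is suitable.} \tag{7}$$

*2) Construction.* Divide the $T$ rounds into consecutive blocks of length $r$. Each label has a private *record* node for each round $t$. It is meant to hold the answers from the start of the current block through round $t$.

We encode such a string as its value in base $3$, divided by $3^r$. We read a record by rounding the oracle's value to the nearest encoding of the correct length.

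Let $H_t(y)$ be the concatenation of the strings read at rounds $r,2r,\dots$ up to $t$. If $r\nmid t$, append the string read at round $t$. Thus $H_t(y)$ has length $t$ and takes at most $T/r$ queries to read. Let $H_0(y)$ be empty.

Round $t$ has two components.

- The first is the measurement of Proposition 3. Its level $\phi_t(y)$ is the query that the search strategy makes after $H_{t-1}(y)$.
- The second derives an answer from that measurement. It appends the answer to the unfinished block of $H_{t-1}(y)$, which is empty at the start of a block. It emits the encoding of the resulting string to the record of $y$ for round $t$.

Finally, let $\phi_{\rm fin}(y)$ be the median of the queries determined by $H_T(y)$. We use one more measurement, at level $\phi_{\rm fin}(y)$, and the decoder returns its estimate.

The last component has probability $1/2$, and each of the other $2T$ components has probability $1/(4T)$. The cost is at most $T/r+q'+3$, as required.

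*3) Error analysis.* Let $\varepsilon_t$ and $\varepsilon'_t$ be the regrets of the two components of round $t$. Call the round *bad* for $y$ if the scaled error exceeds $1/8$, or if the string read from the record differs from the string emitted to it.

A misreading requires an oracle error of at least $3^{-r}/2$. Proposition 3, (2) and Markov's inequality give

$$\Pr\nolimits_y(t\text{ is bad})\le O(C'\varepsilon_t)+4\cdot9^r\varepsilon'_t .$$

Suppose that a block contains no bad round. Throughout that block, $H_t(y)$ extends $H_{t-1}(y)$ by an answer to the query $\phi_t(y)$, and the answer is valid by (4). Moreover, $H_t(y)$ at the end of any block is a prefix of $H_T(y)$. So all answers of $H_T(y)$ in this block are valid.

The number of invalid answers in $H_T(y)$ is therefore at most $r$ times the number of bad rounds. By (7) and (1),

$$\Pr\nolimits_y(\phi_{\rm fin}(y)\text{ is unsuitable})\le\frac{16r}T\sum_{t\le T}\Pr\nolimits_y(t\text{ is bad})=O\big(r(C'+9^r)\operatorname{reg}(B)\big).$$

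These labels have loss at most $1$ each. By (3) and Proposition 3, the remaining labels contribute $O(C'\operatorname{reg}(B))$ to $L_\tau$. $\blacksquare$

#### Proof of Proposition 3

We use four equally likely subcomponents, with regrets $\varepsilon_1,\dots,\varepsilon_4$. Each is at most $4\varepsilon$.

*1) Frequencies of the levels.* The first subcomponent runs the encoder of a fresh copy of $\mathcal A$ on the label $\phi(y)$. Let $P$ be the law of $\phi(y)$, and let $\hat P$ be the output of the decoder of $\mathcal A$. Define

$$D(j)=\frac{P(j)+1/M}2,\qquad\hat D(j)=\frac{\hat P(j)+1/M}2,\qquad N_j=\lceil2^j\hat D(j)\rceil .$$

For $j=\phi(y)$, put $\eta(y)=\min\{1,|\hat D(j)-D(j)|/D(j)\}$. The guarantee of $\mathcal A$ holds for every label distribution, and in particular for $P$. It states that

$$E_y[\eta(y)^2]\le C'\varepsilon_1. \tag{8}$$

*2) Buckets.* Fix a prime $\pi\ge k$. Draw a seed $\omega=(c_0,c_1,a,s)$ with independent uniform coordinates. Here $c_0$ is a residue modulo $\pi$, $c_1$ is a nonzero residue, $a$ is a string as in Section III, and $s\in\{-1,1\}$. Set

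$$h_j(y)=\big((c_1y+c_0)\bmod\pi\big)\bmod N_j .$$

Two distinct labels collide under $h_j$ with probability at most $1/N_j$ [13].

The second subcomponent draws $\omega$ and takes one of two equally likely branches.

- *Data branch.* Put $j=\phi(y)$. Emit the target $(1+\chi_a(y))/2$ at the node $v(\omega,y)=(\omega,j,h_j(y))$.
- *Noise branch.* Let $j$ be $\phi(y)$ or a uniform level, each with probability $1/2$. Draw $b$ uniformly from $\{0,\dots,N_j-1\}$. Emit the target $(1+s)/2$ at the node $(\omega,j,b)$.

In the noise branch, $j$ has law exactly $D$, although the encoder does not know $D$.

Fix $y$, and write $j=\phi(y)$ and $d=D(j)/N_j$. Let $A$ be the set of labels $y'$ with $\phi(y')=j$ and $h_j(y')=h_j(y)$. Then

$$2m(v(\omega,y))-1=\frac{\sum_{y'\in A}p(y')\chi_a(y')+sd}{p(A)+d}.$$

The set $A$ is independent of $(a,s)$. With $\gamma=E_\omega[1/(p(A)+d)]$, orthogonality gives

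$$\alpha^*:=E_\omega\big[\chi_a(y)(2m(v(\omega,y))-1)\big]=p(y)\gamma,$$

$$\beta^*:=E_\omega\big[s\,(2m(v(\omega,y))-1)\big]=d\gamma .$$

Thus $\alpha^*/\beta^*=p(y)/d$ exactly, despite the collisions.

We also have $E_\omega[p(A)]\le p(y)+P(j)/N_j\le p(y)+2d$. Jensen's inequality gives $\gamma\ge1/(p(y)+3d)$. Together with $p(A)\ge p(y)$, this yields

$$1/3\le\alpha^*+\beta^*\le1. \tag{9}$$

*3) Private averages.* Define $\alpha$ and $\beta$ like $\alpha^*$ and $\beta^*$, with $B$ in place of $m$. The third and fourth subcomponents draw $\omega$ and query $v=v(\omega,y)$. They emit, respectively, the targets

$$\frac{1+\chi_a(y)(2B(v)-1)}2\qquad\text{and}\qquad\frac{1+s\,(2B(v)-1)}2$$

to two private nodes of $y$. Let $\hat\alpha$ and $\hat\beta$ be the values of $2B-1$ at these nodes.

By (2), $E_y[(\hat\alpha-\alpha)^2]=4\varepsilon_3$ and $E_y[(\hat\beta-\beta)^2]=4\varepsilon_4$. The data branch has probability $1/2$, so Jensen's inequality gives

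$$E_y[(\alpha-\alpha^*)^2]\le4E_{y,\omega}\big[(B(v(\omega,y))-m(v(\omega,y)))^2\big]\le8\varepsilon_2 .$$

The same bound holds for $\beta$. Let $e(y)$ be the Euclidean distance between $(\hat\alpha,\hat\beta)$ and $(\alpha^*,\beta^*)$. Then

$$E_y[e(y)^2]\le32\varepsilon_2+8\varepsilon_3+8\varepsilon_4. \tag{10}$$

*4) The estimate.* On $[-1,1]^2$, define

$$\psi(\alpha,\beta)=\frac{\alpha_+}{\max\{\beta,\ \alpha_+/12,\ 1/39\}} .$$

The denominator is bounded away from zero, so $\psi$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda$. By (9), $\max\{\beta^*,\alpha^*/12\}\ge(\alpha^*+\beta^*)/13\ge1/39$. Hence

$$\psi(\alpha^*,\beta^*)=\min\{p(y)/d,\,12\}.$$

Put $\theta=2^{-j}$ and $\hat d=\hat D(j)/N_j$, so that $\hat d\le\theta$. The estimate is

$$\tilde p(y)=\min\{4\theta,\ \hat d\,\psi(\hat\alpha,\hat\beta)\}.$$

We claim that

$$\Delta(y)\le\Lambda e(y)+24\eta(y). \tag{11}$$

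If $\eta(y)>1/2$, this holds because $\Delta(y)\le4$. So suppose that $\eta(y)\le1/2$. Then $|\hat d-d|=\eta(y)d$ and $\frac23\hat d\le d\le2\theta$. There are two cases.

- If $N_j=1$, then $p(y)\le P(j)\le2d$.
- If $N_j\ge2$, then $N_j<2\hat D(j)/\theta$. Hence $\hat d>\theta/2$ and $12d>4\theta$.

In both cases, $\min\{4\theta,\,d\,\psi(\alpha^*,\beta^*)\}=\min\{4\theta,p(y)\}$. It follows that

$$\theta\Delta(y)\le\hat d\,\Lambda e(y)+12|\hat d-d|\le\theta\big(\Lambda e(y)+24\eta(y)\big),$$

which is (11).

Combining (8), (10) and (11) gives $E_y[\Delta(y)^2]=O(C'\varepsilon)$. Each subcomponent, and the estimate, evaluates $\phi$ once, runs one procedure of $\mathcal A$ once, and makes at most two further calls. $\blacksquare$

### C. Proof of Theorem 3

Let $\mathcal G=\{(2i-1)/(2g):1\le i\le g\}$. Every point of $[0,1]$ is within $1/(2g)$ of this grid. Given $p$, define an oracle stage by stage, rounding each conditional mean to $\mathcal G$. Nodes of mass zero receive any grid value. This *rounded oracle* has regret at most $1/(4g^2)$.

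Let $J=\lfloor\log(1/\tau)\rfloor$ and fix $2^J$ labels. For each $j\in\{0,\dots,J\}$, partition them into blocks of size $2^j$. For each block, consider the uniform distribution on it and the corresponding rounded oracle.

Say that $y$ *succeeds at $j$* if, under the oracle of its block, $|\hat p(y)-2^{-j}|<2^{-j}/3$. Since $2^{-j}\ge\tau$, a label that fails has loss at least $1/36$. The fraction of failing labels in any block is thus at most $36C/(4g^2)<1/2$.

By averaging, some label $y$ succeeds at $(J+1)/2$ or more values of $j$. The intervals $(\frac23 2^{-j},\frac43 2^{-j})$ are disjoint. So the decoder has at least $(J+1)/2$ different outputs on $y$.

On a fixed input and grid-valued oracles, a decoder with $q$ queries has at most $g^q$ outputs. Therefore

$$g^q\ge\frac{J+1}2\ge\frac12\log(1/\tau).$$

The cost is always at least $1$, so the lower bound in the second assertion follows. The upper bound is Theorem 2 with $r=\lfloor c\log C\rfloor$, for a small absolute constant $c>0$. $\blacksquare$

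### D. Proof of Theorem 4

Let $w_v(y)$ be the probability that the encoder emits node $v$ on input $y$. When it is positive, let $\lambda_v(y)$ be the corresponding mean target. Write $\delta_y$ for the point mass at $y$.

*1) Part (a).* Suppose that $k>g^q$. Draw the values of $B$ independently and uniformly from $\mathcal G$. Call $y$ *matched* if $|B(v)-\lambda_v(y)|\le1/(2g)$ whenever $w_v(y)>0$.

Reveal $B$ stage by stage. Once the earlier stages are revealed, the nodes that $y$ can emit in the next stage are fixed, as are their mean targets. Each of these nodes satisfies the condition independently, with probability at least $1/g$. There are at most $q$ such nodes in total. So $y$ is matched with probability at least $g^{-q}$, and some oracle $B$ has two matched labels $y$ and $y'$.

This oracle has regret at most $1/(4g^2)$ under both $\delta_y$ and $(\delta_y+\delta_{y'})/2$. The decoder returns the same value $\hat p(y)$ in both cases. Hence

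$$|\hat p(y)-1|\le\frac{\sqrt C}{2g}<\frac1{10},\qquad\Big|\hat p(y)-\frac12\Big|\le\frac{\sqrt{2C}}{2g}<\frac15 .$$

These inequalities are incompatible.

*2) Part (b).* Now $w_v$ and $\lambda_v$ do not depend on $B$. Call $v$ *significant* for $y$ if $w_v(y)\ge1/(g^2q)$. Each label has at most $g^2q$ significant nodes.

Suppose that $k>g^{g^2q}$. Apply the random-grid argument of part (a) to the significant nodes only. It yields labels $y\ne y'$ such that $|\lambda_v(y)-\lambda_v(y')|\le1/g$ at every node significant for both.

Let $B$ have zero regret under $(\delta_y+\delta_{y'})/2$. On input $y$, the decoder must return $1/2$. Let $Q$ be the set of nodes it queries. Define $B'$ to equal $B$ on $Q$, and to equal $\lambda_v(y)$ at every other node that $y$ can emit. The decoder still returns $1/2$ on $y$.

Write $w=w_v(y)$ and $w'=w_v(y')$. Under $\delta_y$, only nodes $v\in Q$ with $w,w'>0$ contribute to the regret of $B'$. Each contributes

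$$w\Big(\frac{w'}{w+w'}\Big)^2\big(\lambda_v(y)-\lambda_v(y')\big)^2 .$$

If $v$ is significant for both labels, this is at most $w/g^2$. Otherwise it is at most $\min\{w,w'\}<1/(g^2q)$. Thus $\operatorname{reg}(B')\le2/g^2$. But the loss is $1/4>2C/g^2$, a contradiction.

*3) Part (c).* For each $y$, let $B^y$ be the rounded oracle for $\delta_y$. Under $B^y$, the decoder on input $y$ returns at least $1-\sqrt C/(2g)>9/10$. Let $\Gamma_y$ be the set of (node, value) pairs it sees. Pad $\Gamma_y$ to size $q+1$ with dummy elements unique to $y$.

We use the sunflower lemma [14]: any family of more than $s!\,\kappa^s$ distinct sets of size $s$ contains $\kappa+1$ sets whose pairwise intersections are all equal. Put $\kappa=qg^3$, and suppose that $k>(q+1)!\,\kappa^{q+1}$. Choose $\kappa+1$ labels whose sets form a sunflower, and fix one of them, $y$.

For each of the other labels $y'$, let $W_{y'}$ be the set of nodes in $\Gamma_{y'}$ at which $B^{y'}$ and $B^y$ differ. The corresponding pairs are not in $\Gamma_y$, so they lie outside the common intersection. Each such pair belongs to only one set of the sunflower. Hence every node lies in at most $g$ of the sets $W_{y'}$.

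On input $y$ and oracle $B^y$, the encoder queries or emits at most $q$ nodes. So for some $y'$, it meets $W_{y'}$ with probability at most $qg/\kappa=1/g^2$. Let $B$ equal $B^{y'}$ on $W_{y'}$ and $B^y$ elsewhere.

Run the encoder on $y$ with the same coins under $B$ and $B^y$. With probability at least $1-1/g^2$, the emitted node, its target and the oracle's value there all coincide. Now

$$\operatorname{reg}(B)=E\big[(B(v)-z)^2\big]-\min_{f:V\to[0,1]}E\big[(f(v)-z)^2\big],$$

and each of the two terms differs by at most $1/g^2$ from its counterpart for $B^y$. Under $\delta_y$, we therefore have $C\operatorname{reg}(B)\le9C/(4g^2)<1/10$.

However, $B$ agrees with $B^{y'}$ at every node of $\Gamma_{y'}$. The decoder thus returns more than $9/10$ on $y'$, whose true probability is $0$. The loss exceeds $4/5$, a contradiction. $\blacksquare$
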